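\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\inner}[1]{\langle#1\rangle}
\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\gF}{\mathcal{F}}
\newcommand{\gQ}{\mathcal{Q}}
\newcommand{\gM}{\mathcal{M}}
\newcommand{\gB}{\mathcal{B}}
\newcommand{\gO}{\mathcal{O}}
\newcommand{\negl}{\mathrm{negl}}

\title{GDA with a fixed step size ratio: how much schedules help\\
in strongly-convex-strongly-concave minimax optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Cho and Yun (2023) proved that simultaneous gradient descent-ascent (simGDA) with constant step sizes needs $\Omega(\kappa^2)$ iterations on strongly-convex-strongly-concave problems of condition number $\kappa$, whatever the ratio of its two step sizes. We determine how much of this bound survives when the ratio stays fixed and the step size follows an arbitrary predetermined nonnegative schedule. With equal step sizes, no schedule helps. With the best ratio, the complexity of reaching a fixed accuracy falls to $\tilde\Theta(\kappa^{3/2})$ on quadratic objectives and to $\kappa^{1+\vartheta\pm o(1)}$ on general smooth objectives, where $\vartheta=\log_{1+\sqrt2}2\approx0.786$. Our bounds allow two different condition numbers and give the dependence on the ratio. The upper and lower exponents agree at every ratio for quadratics. For general objectives, they agree on the whole range of ratios where the constant-step bound is smallest, and this range contains an optimal ratio.
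\end{abstract}

\section{Introduction}
We consider the minimax problem
\[\min_{x}\max_{y} f(x;y),\]
where $f$ is $L$-smooth, $\mu_1$-strongly convex in $x$, and $\mu_2$-strongly concave in $y$ (\textbf{SC-SC}). Write $\kappa_i=L/\mu_i$. Simultaneous gradient descent-ascent (\textbf{simGDA}) takes a descent step of size $\alpha$ in $x$ and, at the same time, an ascent step of size $r\alpha$ in $y$.

To assess their convergence bounds for shuffled SGDA, \citet[Theorem~3]{cho} proved a lower bound for simGDA at each step size ratio $r$. Up to constants, it reads
\begin{equation}\label{eq:CY}
K=\Omega\big(\max\{\kappa_1r,\ \kappa_1\kappa_2,\ \kappa_2/r\}\log(1/\eps)\big).
\end{equation}
According to this bound, separating the two time scales is of no use for SC-SC problems. The bound is flat for $1/\kappa_1\le r\le\kappa_2$ and grows outside this range.

The bound assumes that $\alpha$ is constant. For minimization, a well-chosen schedule accelerates gradient descent (GD), both on quadratics \citep{young} and on general strongly convex functions \citep{ap}. Minimax problems look less promising, since their dynamics can rotate and every long step amplifies a rotation. Indeed, at the balanced ratio $r=\mu_1/\mu_2$, no schedule improves on \eqref{eq:CY}. Thus neither the ratio nor the schedule helps on its own, which leaves the following question.
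\begin{center}\it
Can a fixed ratio and a schedule together beat the bound \eqref{eq:CY}, and by how much?
\end{center}

\subsection{Summary of our contributions}
The answer depends on $r$ through a single number $\omega\in[1,\max\{\kappa_1,\kappa_2\}]$, defined in \eqref{eq:omega}, which measures the separation of the time scales. Let $\vartheta=\log_{1+\sqrt2}2$. All results concern exact gradients and predetermined schedules.
\begin{itemize}
\item On \textbf{quadratic} SC-SC objectives, the complexity is $\kappa_1\kappa_2\,\omega^{-1/2}\log(1/\eps)$ at every ratio, up to factors logarithmic in $\kappa_1,\kappa_2,r$ (Theorems~\ref{thm:quad} and~\ref{thm:LB}(a)). The upper bound uses positive steps, and the lower bound also allows negative ones.
\item On \textbf{general} SC-SC objectives with $1/\kappa_1\le r\le\kappa_2$, a positive periodic schedule converges globally in $\tilde\gO(\kappa_1\kappa_2\,\omega^{\vartheta-1}\log(1/\eps))$ iterations (Theorem~\ref{thm:gen}).
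\item The latter exponent is optimal. For every ratio and every $a<\vartheta$, any nonnegative schedule needs $\Omega(\kappa_1\kappa_2\,\omega^{a-1})$ iterations to halve the distance to the saddle point (Theorem~\ref{thm:LB}(b)).
\end{itemize}

\section{Problem setup}
\subsection{Notation}
We write $z=(x;y)$ and denote the saddle point by $z^*$. The partial gradients are $\nabla_1f$ and $\nabla_2f$, the primal function is $\Phi(x)=\max_yf(x;y)$, and $\norm\cdot$ is the Euclidean norm. The letters $c,C$ denote positive absolute constants that may change between occurrences. We put $\Gamma=\kappa_1\kappa_2(r+1/r)$, and a tilde on $\gO$ or $\Theta$ hides powers of $\log\Gamma$.

\subsection{Algorithm: simGDA with a schedule}
Given a ratio $r>0$ and a schedule $\alpha_0,\alpha_1,\ldots$, the iterates are
\begin{equation}\label{eq:alg}
x_{t+1}=x_t-\alpha_t\nabla_1f(z_t),\qquad y_{t+1}=y_t+r\alpha_t\nabla_2f(z_t).
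\end{equation}
There is no momentum or averaging, and the output is the last iterate.

\subsection{Assumptions and definitions}
Let $\gF$ be the class of functions, in any dimensions, that have an $L$-Lipschitz gradient and are $\mu_1$-strongly convex in $x$ and $\mu_2$-strongly concave in $y$. Let $\gQ\subset\gF$ consist of the quadratic ones. We assume $\kappa_1,\kappa_2\ge2$ and $0<\eps\le1/2$ throughout.

\begin{definition}
For $\mathcal C\in\{\gQ,\gF\}$, the complexity $K_{\mathcal C}(r,\eps)$ is the least $K$ for which some $\alpha_0,\ldots,\alpha_{K-1}\ge0$ guarantee $\norm{z_K-z^*}\le\eps\norm{z_0-z^*}$ in \eqref{eq:alg}, for all $f\in\mathcal C$ and all $z_0$.
\end{definition}
The schedule may depend on $L,\mu_1,\mu_2,r,\eps$, but not on $f$ or $z_0$.

\section{Main results}
\subsection{The time scale separation $\omega$}
Without interaction between the players, the slowest contraction rates per unit of step size are $\mu_1$ for $x$ and $r\mu_2$ for $y$. We measure their separation by
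\begin{equation}\label{eq:omega}
\omega=\begin{cases}\min\{r\mu_2/\mu_1,\ \kappa_1\},& r\ge\mu_1/\mu_2,\\
\min\{\mu_1/(r\mu_2),\ \kappa_2\},& r\le\mu_1/\mu_2.\end{cases}
\end{equation}
A rotating mode involves both players, so it is damped at the faster of the two rates. When $\omega$ is large, short steps therefore remove the rotation long before the slow player converges. The remaining dynamics resemble minimization and can be accelerated by long steps. Each long step excites the rotation again, and about $\kappa_1\kappa_2/\omega$ further steps are needed to remove it.

\subsection{Main theorems: upper bounds}
The proofs are in Appendices~\ref{app:quad} and~\ref{app:gen}. Both schedules are positive, periodic, and independent of $\eps$.

\begin{theorem}[Quadratic SC-SC]\label{thm:quad}
For every $r>0$,
\[K_\gQ(r,\eps)\le C\,\frac{\kappa_1\kappa_2}{\sqrt\omega}\,\log\Gamma\,\log\frac\Gamma\eps.\]
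\end{theorem}

\begin{theorem}[General SC-SC]\label{thm:gen}
For every $r\in[1/\kappa_1,\kappa_2]$,
\[K_\gF(r,\eps)\le C\,\frac{\kappa_1\kappa_2}{\omega^{1-\vartheta}}\,\log^2\Gamma\,\log\frac\Gamma\eps.\]
\end{theorem}

\noindent\textbf{Remark on large ratios.} The hard instances behind \eqref{eq:CY} are quadratic. Theorem~\ref{thm:quad} shows that, on quadratics, a schedule reduces the linear penalty for a large ratio to a polylogarithmic one.

\smallskip\noindent\textbf{Remark on regularity.} Theorem~\ref{thm:gen} holds from every initial point. It requires neither a Lipschitz Hessian nor a bilinear coupling.

\section{Comparison with related works}
\subsection{Comparison with constant and nonincreasing step sizes}
\citet{lee} show that $\kappa_1\kappa_2\log(1/\eps)$ is the tight complexity of simGDA with the best constant step sizes. \citet{li} study the local effect of the ratio with constant steps. For the larger nonconvex-P{\L} class, \citet{ha} proves tight bounds for a fixed ratio and nonincreasing steps, and answers a question of \citet{cho} by showing that $r=\Omega(\kappa_2^2)$ is then necessary. Our schedules are not monotone, and our lower bounds place no restriction on the order or length of the steps.

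\subsection{Comparison with other minimax algorithms}
Modifying the update also beats $\kappa_1\kappa_2$. Alternating updates do so \citep{zhang,lee}, and accelerated methods reach $\tilde\gO(\sqrt{\kappa_1\kappa_2})$ \citep{lin}. The schedules of \citet{shugart} include negative steps and change the ratio between iterations, while those of \citet{wu} are for extragradient. Our aim is to find the limits of the update \eqref{eq:alg} itself. For quadratics we use the spectral viewpoint, as in \citet{azizian}. The constraint specific to \eqref{eq:alg} is that the residual polynomial has only real roots. Damping fast modes between long steps is an established idea \citep{gear,oymak}.

\subsection{Comparison with schedules for minimization}
The exponent $\vartheta$ comes from the silver schedule of \citet{ap}, and our doubling recursion follows the composition approach of \citet{gsw} and \citet{zj}. Those analyses use inequalities for smooth convex functions that simGDA does not satisfy step by step. The main work in Theorem~\ref{thm:gen} is a substitute for a long step followed by a run of short ones. It rests on a quantity, measured at the staggered points $(x_t;y_{t+1})$, that is monotone along the run (Lemma~\ref{lem:mono}).

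Following \citet{ma} and \citet{jung}, optimality of the silver exponent for GD was proved by \citet{ye} for convex functions and by \citet{liu} for strongly convex ones. \citet{jeong} made the bounds sharp up to constants. These complexity bounds count each step once, so on their own they give only $\omega^\vartheta$ here. We need a version that counts short steps by their total length (Lemma~\ref{lem:GD}), and we prove it using the checkpoints of \citet{jung} and the bending idea of \citet{ye}. The remaining factor $\kappa_1\kappa_2/\omega$ is specific to minimax problems (Lemma~\ref{lem:tax}).

\section{Lower bounds for simGDA with an arbitrary schedule}
The following theorem is the counterpart of \eqref{eq:CY} for schedules. It is proved in Appendix~\ref{app:LB}.

\begin{theorem}[Lower bounds at every ratio]\label{thm:LB}
Let $r>0$.
\begin{itemize}
\item[(a)] $K_\gQ(r,\eps)\ge c\,\kappa_1\kappa_2\,\omega^{-1/2}\log(1/\eps)$. This remains true if negative step sizes are allowed.
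\item[(b)] For every $a\in(0,\vartheta)$ there is $c_a>0$, depending only on $a$, such that $K_\gF(r,\eps)\ge c_a\,\kappa_1\kappa_2\,\omega^{a-1}$.
\end{itemize}
\end{theorem}

At $r=\mu_1/\mu_2$ we have $\omega=1$, and part~(a) extends \eqref{eq:CY} to all real schedules. If $\kappa_1\ge\kappa_2$, the largest value of $\omega$ is $\kappa_1$, attained at $r=\kappa_2$. Combining the three theorems gives the complexity under the best ratio.

\begin{corollary}
Let $\kappa_1\ge\kappa_2$, the other case being symmetric, and fix $\eps$. As $\kappa_1\to\infty$,
\[\inf_{r>0}K_\gQ(r,\eps)=\kappa_2\,\kappa_1^{1/2+o(1)},\qquad
\inf_{r>0}K_\gF(r,\eps)=\kappa_2\,\kappa_1^{\vartheta\pm o(1)}.\]
The ratio $r=\kappa_2$ attains both orders.
\end{corollary}

\section{Conclusion}
The ratios in $[1/\kappa_1,\kappa_2]$ all have the same constant-step lower bound, but their complexities differ by polynomial factors once schedules are allowed. We found the exponents on this range and the best exponent over all ratios. Schedules also separate quadratic from general SC-SC objectives, which have the same complexity under the best constant steps.

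Three questions remain for the general class. Theorem~\ref{thm:LB}(b) has no factor $\log(1/\eps)$, it does not cover negative steps, and we have no matching upper bound for ratios outside $[1/\kappa_1,\kappa_2]$.

\appendix

\section{Technical propositions}
\textbf{Notation.} Exchanging the players replaces $(\mu_1,\mu_2,r)$ by $(\mu_2,\mu_1,1/r)$ and preserves $\omega$. In all appendices we therefore assume $r\ge\mu_1/\mu_2$, and we scale $f$ so that $L=1$. Put
\[\nu=r\mu_2\ge\mu_1,\qquad N=\kappa_2^2/r.\]
Then $\omega\mu_1=\min\{\nu,1\}$. Moreover, $\kappa_1\kappa_2/\omega$ equals $N$ if $r\le\kappa_2$, and equals $\kappa_2$ otherwise.

\subsection{Polynomials with real roots}
For real numbers $\alpha_0,\ldots,\alpha_{K-1}$, define
\[P(\lambda)=\prod_t(1-\alpha_t\lambda),\qquad \gM(s)=\sum_t\log(1+s|\alpha_t|).\]
The function $\gM$ is nondecreasing, and $\gM(2s)\le2\gM(s)$.

\begin{proposition}\label{prop:poly}
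Let $0<a\le b$ and $0<\delta\le1$.
\begin{itemize}
\item[(i)] If $|P|\le\delta$ on $[a,2a]$, then $c\log(1/\delta)\le\gM(a)\le CK$.
\item[(ii)] If $|P|\le1$ on $[a,b]$, then $\gM(a)\le C\sqrt{a/b}\,\gM(b)$.
\end{itemize}
\end{proposition}
\begin{proof}
(i) The function $I(u)=\int_1^2\log|1-u\lambda|\,d\lambda$ is continuous. It is $\gO(|u|)$ near zero and $\log|u|+\gO(1)$ near infinity. Hence $I(u)\ge\log(1+|u|)-C\min\{|u|,1\}$. Summing over $u=a\alpha_t$ gives
\[\gM(a)+\log(1/\delta)\le C\textstyle\sum_t\min\{a|\alpha_t|,1\}\le C\min\{K,\gM(a)\}.\]

(ii) We may assume $b\ge2a$. It suffices to sum over $\alpha=\alpha_t$ the inequality
\[\int_a^b\frac{\log|1-\alpha\lambda|}{\lambda^{3/2}}\,d\lambda\ge c\,\frac{\log(1+a|\alpha|)}{\sqrt a}-C\,\frac{\log(1+b|\alpha|)}{\sqrt b}.\]
This is immediate for $\alpha\le0$. For $\alpha>0$, an antiderivative of the integrand is $-2\lambda^{-1/2}\chi(\sqrt{\alpha\lambda})$, where $\chi(w)=(1+w)\log(1+w)+(1-w)\log|1-w|$. The function $\chi$ is continuous and increasing, with $\chi(w)\sim w^2$ at zero and $\chi(w)\sim2\log w$ at infinity. So it lies between two positive multiples of $\log(1+w^2)$, and the inequality follows.
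\end{proof}

\subsection{Choosing checkpoints}
Consider a list $c_0,b_1,c_1,\ldots,b_n,c_n$ with $c_j>0$ and $b_j\ge0$. Removing the entries $b_j$ with $j\in S$ cuts it into $|S|+1$ pieces, whose sums we call \emph{gaps}. For $\lambda\ge1$, put
\[\operatorname{cost}(S)=\lambda^{|S|}\,\frac{\text{product of the gaps}}{\prod_{j\in S}b_j}\in(0,\infty],\qquad V=\min_S\operatorname{cost}(S).\]
The extremal argument below follows \citet{jung} and \citet{ye}.

\begin{proposition}\label{prop:check}
For every $a\in(0,\vartheta)$ there is $\lambda\in(1,2]$ such that $V^a\le\sum_jc_j^a$ for every list.
\end{proposition}
\begin{proof}
We first choose $\lambda$ so that, for $x,y>0$,
\begin{equation}\label{eq:scalar}
x+y+\lambda xy=1\quad\Longrightarrow\quad x^a+y^a\ge1.
\end{equation}
Consider the limiting case $\lambda=1$, $a=\vartheta$. Then $(1+x)(1+y)=2$, and by symmetry we may take $x\le\sqrt2-1$. In the variable $u=\log(1+x)$, the derivative of $x^\vartheta+y^\vartheta$ has the sign of
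\[D(u)=\log\frac{x^{\vartheta-1}(1+x)}{y^{\vartheta-1}(1+y)},\qquad\text{where}\quad D'(u)=2\vartheta-(1-\vartheta)\Big(\frac1{xy}-1\Big).\]
Since $xy$ increases on this range, $D$ is convex, and it vanishes at the right endpoint. Thus $x^\vartheta+y^\vartheta$ first increases and then decreases. It equals $1$ at both endpoints, so it is at least $1$.

Now let $a<\vartheta$ and $\lambda\le2$. If $x\le3^{-1/(1-a)}$, then $x^a+y^a\ge3x+y\ge1$, and likewise for $y$. On the remaining compact range, the inequality is strict at $\lambda=1$. Hence \eqref{eq:scalar} holds for $\lambda$ close to $1$.

We prove the proposition by induction on $n$, the case $n=0$ being trivial. Fix the $c_j$. The function $V$ is continuous in $b$, and by induction it is $\gO(1/b_j)$ for each $j$. We may therefore assume that $b$ maximizes $V$.

Adding an index $j$ to $S$ splits a gap into $x,b_j,y$ and multiplies the cost by $\lambda xy/(b_j(x+y+b_j))$. This factor is strictly increasing in $x$ and $y$. For sets of finite cost it follows that
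\[\operatorname{cost}(S\cup S')\operatorname{cost}(S\cap S')\le\operatorname{cost}(S)\operatorname{cost}(S'),\]
with strict inequality if $S,S'$ are nonempty and disjoint. So optimal sets are closed under intersection, and any two nonempty ones meet.

The empty set is optimal, since otherwise some $j$ lies in every optimal set, and decreasing $b_j$ increases $V$. It is not the only optimal set, since otherwise increasing any $b_j$ increases $V$. Let $S$ be the smallest nonempty optimal set. If it has two indices, move a small amount from the smaller of the two entries to the larger. This preserves the cost of the empty set and increases the cost of every other optimal set. We obtain a maximizer with only the empty set optimal, a contradiction.

Thus $S=\{j\}$, and its gaps satisfy $V=x+y+b_j=\lambda xy/b_j$. So $V^2=(x+y)V+\lambda xy$, and \eqref{eq:scalar} gives $V^a\le x^a+y^a$. By optimality of $S$, the numbers $x,y$ are the minimal costs of the two sublists. The induction hypothesis finishes the proof.
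\end{proof}

\section{Proof of the upper bound for quadratic objectives}\label{app:quad}
After substituting $y=\sqrt r\,y'$, an iteration multiplies $z-z^*$ by $I-\alpha_tJ$, where
\[J=\begin{pmatrix}A_1&B\\-B^\top&A_2\end{pmatrix},\qquad \mu_1I\preceq A_1\preceq I,\quad \nu I\preceq A_2\preceq rI,\quad\norm B\le\sqrt r.\]
Let $\Sigma$ be the set of roots of $(\lambda-a_1)(\lambda-a_2)+b^2$, over $a_1\in[\mu_1,1]$, $a_2\in[\nu,r]$ and $0\le b\le\sqrt r$. The two roots have sum at least $\nu$ and product at most $2r=2\kappa_2\nu$. Therefore:
\begin{itemize}
\item a real root lies in $[\mu_1,\max\{1,r\}]$, and if it is below $\nu/2$, it is at most $4\kappa_2$;
\item a nonreal root satisfies $\operatorname{Re}\lambda\ge\nu/2$ and $|\lambda|^2\le4\kappa_2\operatorname{Re}\lambda$.
\end{itemize}
Put $S=\min\{\nu,4\kappa_2\}$, $U=\max\{8\kappa_2,\nu/2\}$ and $U'=\max\{2U,r\}$. Then $\Sigma\subset\Sigma_1\cup\Sigma_2$, where
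\[\Sigma_1=[\mu_1,2S],\qquad \Sigma_2=[\nu/2,U']\cup\{\lambda:\operatorname{Re}\lambda\ge\nu/2,\ |\lambda|^2\le U\operatorname{Re}\lambda\}.\]

\textbf{The schedule.} Let $T$ and $D$ be Chebyshev polynomials of $\Sigma_1$ and $[U,U']$, normalized to equal $1$ at zero. With degrees $d_1=\gO(\sqrt{S/\mu_1})$ and $d_2=\gO(\sqrt{U'/U})$, they are bounded by $1/4$ and $1/2$ on their respective intervals.

Write $D(\lambda)=\prod_i(1-\gamma_i\lambda)$ with $0<\gamma_i\le1/U$. Since $1/2\ge D(U)\ge1-U\sum\gamma_i$, we have $\sum\gamma_i\ge1/(2U)$. On the disc $|\lambda|^2\le U\operatorname{Re}\lambda$, we have $|1-\gamma_i\lambda|^2\le1-\gamma_i\operatorname{Re}\lambda$. Hence $|D|\le1$ on $\Sigma_1$ and $|D|\le e^{-\nu/(8U)}$ on $\Sigma_2$. Also $|T|\le(1+U'/\mu_1)^{d_1}$ on $\Sigma_2$.

It follows that $P=TD^j$ satisfies $|P|\le1/4$ on $\Sigma_1\cup\Sigma_2$ for some $j=\gO(d_1(U/\nu)\log\Gamma)$. One period of the schedule consists of the reciprocals of the roots of $P$. Its length is $n=\gO(d_1d_2(U/\nu)\log\Gamma)$, and up to constants $d_1d_2U/\nu$ is at most
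\[\sqrt\omega\,\frac{\kappa_2}\nu\ \ (\nu\le1),\qquad \sqrt{\kappa_1\nu}\,\sqrt\nu\,\frac{\kappa_2}\nu\ \ (1\le\nu\le\kappa_2),\qquad \sqrt{\kappa_1\kappa_2}\,\sqrt{\kappa_2}\ \ (\nu\ge\kappa_2).\]
Each of these equals $\kappa_1\kappa_2/\sqrt\omega$.

\textbf{From eigenvalues to norms.} We use the quadratic numerical range \citep{langer}. Any complex vector $z=(x;y)$ lies in a plane spanned by unit vectors $(u;0)$ and $(0;v)$. The compression of $J$ to this plane has both eigenvalues in $\Sigma$. Dividing a determinant by the larger singular value gives
\[\norm{(J-\lambda)z}\ge\frac{\operatorname{dist}(\lambda,\Sigma)^2}{\norm J+|\lambda|}\,\norm z.\]
Every point of $\Sigma$ lies on a segment in $\Sigma_1\cup\Sigma_2$ of length at least $\mu_1$; for a nonreal point, take the segment to $U$. By Bernstein's growth inequality, $|P|\le\frac14\exp(Cn\sqrt{\delta/\mu_1})$ within distance $\delta\le\mu_1$ of such a segment. So $|P|\le1/2$ within distance $\delta=c\mu_1/n^2$ of $\Sigma$.

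Take the squares of a grid of side $\delta/4$ that meet $\Sigma$, together with their neighbors. The boundary of their union has length at most $\Gamma^C$, and its points have distance between $\delta/4$ and $\delta$ from $\Sigma$. Cauchy's formula on this boundary yields $\norm{P(J)^k}\le\Gamma^C2^{-k}$. Undoing the substitution costs a factor of at most $\sqrt\Gamma$. Thus $\gO(\log(\Gamma/\eps))$ periods suffice, which proves Theorem~\ref{thm:quad}.\qed

\section{Proof of the upper bound for general objectives}\label{app:gen}
\subsection{Warm-up: normalization and proof sketch}
Here $r\le\kappa_2$. Substitute $y=\sqrt r\,y'$, divide $f$ by $\nu$, and multiply the steps by $\nu$. With $F=(g,h)=(\nabla_1f,-\nabla_2f)$, the iteration becomes $z_{t+1}=z_t-\gamma_tF(z_t)$, and:
\begin{itemize}
\item $f$ is $(1/\omega)$-strongly convex in $x$ and $1$-strongly concave in $y$;
\item $g$ is $N$-Lipschitz in $x$, $h$ is $N$-Lipschitz in $y$, and each is $\sqrt N$-Lipschitz in the other variable.
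\end{itemize}
In particular, $F$ is $2N$-Lipschitz. For all $z$ and $\hat x$,
\begin{equation}\label{eq:sub}
\Phi(\hat x)\ge f(z)+\inner{g(z),\hat x-x}+\frac{\norm{\hat x-x}^2}{2\omega},\qquad f(z)\ge\Phi(x)-\frac{\norm{h(z)}^2}2.
\end{equation}
Write $f_t,g_t,h_t$ for the values at $z_t$, and let $a_t=f_t-\frac{\gamma_t}2\norm{g_t}^2$. Expanding a square and using \eqref{eq:sub} gives
\begin{equation}\label{eq:dist}
\tfrac12\norm{x_t-\hat x}^2-\tfrac12\norm{x_{t+1}-\hat x}^2\ge\gamma_t\big(a_t-\Phi(\hat x)\big).
\end{equation}

We sum \eqref{eq:dist} over a \emph{unit}, meaning a long step followed by short ones. The early terms are compared with the start of the unit, and the late terms with its end. A doubling recursion then combines about $\omega^\vartheta$ units. The recursion absorbs small errors proportional to $\norm h^2$, but may amplify other errors by a power of $\omega$. To keep those errors negligible, the short steps rise and fall geometrically at the two ends of the unit, and we average over the boundary between early and late terms.

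\subsection{Units}
Let $\gamma=c_0/N$, $\tau=C_1\log(\kappa_1\kappa_2)$, $q=1-1/\tau$ and $J=\lceil\tau^2\rceil$. Here $c_0$ is a small absolute constant, and $C_1$ is a large one chosen last. A unit is the sequence
\[(\gamma_0,\ldots,\gamma_{n-1})=\big(\gamma_0,\ \ \gamma q^J,\ldots,\gamma q,\ \ \underbrace{\gamma,\ldots,\gamma}_{\lceil\tau^2/\gamma\rceil},\ \ \gamma q,\ldots,\gamma q^J\big),\qquad \tau\le\gamma_0\le30\omega\tau^2.\]
It has $n=\gO(N\tau^2)$ steps. For the analysis, we continue the last geometric sequence beyond $n-1$. Put $s_t=\sum_{j<t}\gamma_j$. For $t\ge1$, the ratios $q_t=\gamma_{t+1}/\gamma_t$ lie in $[q,1/q]$ and are nonincreasing.

Let $T$ be a random index among the first $\lceil\tau/\gamma\rceil$ indices with $\gamma_t=\gamma$, with $\Pr(T=t)$ proportional to $e^{c_1s_t}$. The absolute constant $c_1$ is fixed in Lemma~\ref{lem:tail}. Define
\[b=\E s_T,\qquad \Lambda_0=s_n-b,\qquad \sigma^2=\operatorname{Var}s_T.\]
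The numbers $b-\gamma_0\in[0,2\tau]$, $\Lambda_0\in[\tau^2/2,2\tau^2]$ and $\sigma\le\tau$ do not depend on $\gamma_0$. We denote the unit by $\gB_0(b)$. It is defined for every $b\in[\Lambda_0/3,30\omega\tau^2]$.

We write $\negl$ for a quantity bounded by $(\kappa_1\kappa_2\tau)^Ce^{-c\tau}\norm{F(z_0)}^2$, with $c,C$ independent of $C_1$.

\subsection{A monotone quantity at staggered points}
Let $p_t=(x_t;y_{t+1})$ and $(\tilde g_t,\tilde h_t)=F(p_t)$. For $t\ge1$, define
\begin{align*}
W_t&=\norm{\tilde g_t}^2+q_t\norm{\tilde h_t}^2+3N\gamma_t^2\norm{h_t}^2,\\
D_t&=f_{t+1}-f(p_t)+\gamma_t\inner{\tilde g_t,g_t},\\
D'_t&=f(p_{t+1})-f_{t+1}-\gamma_{t+1}\inner{\tilde h_{t+1},h_{t+1}}.
\end{align*}
The last two are Bregman divergences of $f(\cdot;y_{t+1})$ and $-f(x_{t+1};\cdot)$. Hence
\begin{equation}\label{eq:breg}
D_t\ge\frac{\norm{g_{t+1}-\tilde g_t}^2}{2N},\qquad D'_t\ge\max\Big\{\frac{\norm{h_{t+1}-\tilde h_{t+1}}^2}{2N},\ \frac{\gamma_{t+1}^2\norm{h_{t+1}}^2}2\Big\}.
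\end{equation}

\begin{lemma}\label{lem:mono}
For $t\ge1$, we have $W_t-W_{t+1}\ge(D_t+D'_t)/\gamma_t$.
\end{lemma}
\begin{proof}
Bound $f(x_t;y_{t+2})$ from below by convexity at $p_{t+1}$ and from above by concavity at $p_t$. This gives $f(p_{t+1})-f(p_t)\le-\gamma_t\inner{\tilde g_{t+1},g_t}+\gamma_{t+1}\inner{\tilde h_t,h_{t+1}}$, that is,
\[\inner{\tilde g_{t+1}-\tilde g_t,g_t}+q_t\inner{\tilde h_{t+1}-\tilde h_t,h_{t+1}}\le-(D_t+D'_t)/\gamma_t.\]
Apply $\norm u^2-\norm v^2\le2\inner{u-v,w}+\norm{u-w}^2$ to both inner products. Passing through $g_{t+1}$ and $\tilde g_t$, we have
\[\norm{\tilde g_{t+1}-g_t}^2\le3N\gamma_{t+1}^2\norm{h_{t+1}}^2+6ND_t+3N\gamma_t^2\norm{h_t}^2.\]
Using \eqref{eq:breg} and $q_{t+1}\le q_t\le2$, we get $W_{t+1}-W_t\le(16N-2/\gamma_t)(D_t+D'_t)$. Take $c_0\le1/16$.
\end{proof}

Since $\norm{F(p_t)-F(z_t)}\le2N\gamma_t\norm{h_t}$, the quantity $W_t$ is within constant factors of $\norm{F(z_t)}^2$. Together with $\gamma_n\le e^{-\tau}$, this yields
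\begin{equation}\label{eq:W}
W_t\le W_1\le C(N\gamma_0)^2\norm{F(z_0)}^2,\qquad W_n\ge\norm{g_n}^2+q\norm{h_n}^2-\negl.
\end{equation}

\subsection{The early and late parts of a unit}
Define $G(z)^2=\norm{g(z)}^2+(1-2/\tau)\norm{h(z)}^2$.

\begin{lemma}[Early part]\label{lem:head}
For every value of $T$,
\[\sum_{t<T}\gamma_ta_t\ge s_T\Phi(x_0)-\frac{s_T^2}2\Big(G(z_0)^2+\frac6\tau\norm{h_0}^2\Big)-\negl.\]
\end{lemma}
\begin{proof}
We measure deviations from motion with the constant velocity $(-g_0;0)$. Put
\begin{gather*}
\bar f(z)=f(z)-\Phi(x_0)-\inner{g_0,x-x_0},\qquad \bar g_t=g_t-g_0,\qquad \bar a_t=\bar f(z_t)-\tfrac{\gamma_t}2\norm{\bar g_t}^2,\\
e_t=x_t-x_0+s_tg_0,\qquad Y_t=\norm{y_t-y_0}^2.
\end{gather*}
Then $e_1=0$ and $e_{t+1}=e_t-\gamma_t\bar g_t$. Expanding $a_j$ gives
\[S_t:=\sum_{j<t}\gamma_ja_j-s_t\Phi(x_0)+\frac{s_t^2}2\norm{g_0}^2=\sum_{j<t}\gamma_j\big(\bar a_j+\inner{g_0,e_{j+1}}\big).\]
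Summing \eqref{eq:dist} with $\hat x=x_0$ shows that $s_t\inner{g_0,e_t}\ge S_t+\frac12\norm{e_t}^2$. Use this at index $t+1$ in the formula for $S_{t+1}-S_t$. For $t\ge1$ we obtain
\begin{equation}\label{eq:S}
\frac{S_{t+1}}{s_{t+1}}-\frac{S_t}{s_t}\ge\frac{\gamma_t\bar a_t}{s_t}+\frac{\gamma_t\norm{e_{t+1}}^2}{2s_ts_{t+1}}.
\end{equation}

We next bound $\bar a_{t+1}$ for $t\ge1$. Smoothness gives $f(p_t)\ge f_t+\frac34\gamma_t\norm{h_t}^2$. With strong concavity, this implies
\[\bar f(p_t)\ge\bar f(x_t;y_0)+\frac{Y_t}2+\frac{Y_{t+1}-Y_t}{2\gamma_t}+\frac{\gamma_t}4\norm{h_t}^2.\]
Let $g'=g(x_t;y_0)$. Then $\bar f(x_t;y_0)\ge-\frac12\norm{h_0}^2+\frac1{2N}\norm{g'-g_0}^2$. We also have $Y_t\ge\norm{g_t-g'}^2/N$ and $\gamma_t\norm{h_t}^2\ge\norm{\tilde g_t-g_t}^2/N$. Hence
\begin{equation}\label{eq:ystep}
\bar f(p_t)\ge\frac{Y_{t+1}-Y_t}{2\gamma_t}-\frac{\norm{h_0}^2}2+\frac{\norm{\bar g_t}^2+\norm{\tilde g_t-g_t}^2}{4N}.
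\end{equation}
Since $\bar f(x_0;\cdot)\le0$, convexity gives $\inner{\tilde g_t-g_0,x_t-x_0}\ge\bar f(p_t)$. Also $-g_t=(x_t-x_0-e_t)/s_t-\bar g_t$. Therefore
\begin{equation}\label{eq:xstep}
\bar f(z_{t+1})=\bar f(p_t)-\gamma_t\inner{\tilde g_t-g_0,g_t}+D_t\ge\frac{s_{t+1}}{s_t}\bar f(p_t)-\gamma_t\Big\langle\tilde g_t-g_0,\bar g_t+\frac{e_t}{s_t}\Big\rangle+D_t.
\end{equation}
Let $Z=\norm{\bar g_t}^2+\norm{\tilde g_t-g_t}^2+\norm{g_{t+1}-\tilde g_t}^2$. The last terms of \eqref{eq:ystep} and \eqref{eq:xstep} together contribute at least $Z/(4N)$. The last inner product in \eqref{eq:xstep} and the term $\frac{\gamma_{t+1}}2\norm{\bar g_{t+1}}^2$ together cost at most $C\gamma Z+\gamma_t\norm{e_t}^2/s_t^2$. For small $c_0$, it follows that
\begin{equation}\label{eq:abar}
\frac{\bar a_{t+1}}{s_{t+1}}\ge\frac1{s_t}\Big(\frac{Y_{t+1}-Y_t}{2\gamma_t}-\frac{\norm{h_0}^2}2-\frac{\gamma_t\norm{e_t}^2}{s_t^2}\Big).
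\end{equation}

Sum \eqref{eq:S} over $1\le t<T$ and insert \eqref{eq:abar}. For $t\ge2$, the loss $\gamma_{t+1}\gamma_t\norm{e_t}^2/s_t^3$ is covered by the last term of \eqref{eq:S} at index $t-1$. The weights $q_t/s_t$ are nonincreasing, so summation by parts bounds the terms in $Y$ from below by $-q_1Y_1/(2s_1)=-\gamma_0\norm{h_0}^2/(2q)$. Moreover, $S_1/s_1\ge-\frac12\norm{h_0}^2$, and $\gamma_1|\bar a_1|=\negl$ by smoothness and $\gamma_1\le e^{-\tau}$. Thus
\[\frac{S_T}{s_T}\ge-\frac{\norm{h_0}^2}2\Big(1+\frac{\gamma_0}q+\frac{s_T}{\gamma_0}\Big)-\negl\ge-\frac{s_T}2\Big(1+\frac4\tau\Big)\norm{h_0}^2-\negl,\]
where we used $s_T\ge\gamma_0\ge\tau$.
\end{proof}

\begin{lemma}[Late part]\label{lem:tail}
For a suitable absolute constant $c_1$,
\[\E\sum_{t=T}^{n-1}\gamma_ta_t\ge\Lambda_0\Phi(x_n)+\frac{\Lambda_0^2+\sigma^2}2G(z_n)^2-\negl.\]
\end{lemma}
\begin{proof}
Let $t\ge2$ and $R_t=W_{t-1}-W_{t+1}$. By Lemma~\ref{lem:mono} and \eqref{eq:breg}, each of $D_t$, $\gamma_t\norm{h_t}^2$ and $\gamma_t\norm{h_{t+1}}^2$ is at most $CR_t$. Both $W_t-\norm{\tilde g_t}^2$ and $\norm{\tilde g_t-g_t}^2$ are at most $C\norm{h_t}^2$. Concavity gives $f(p_t)\le f_t+\gamma_t\norm{h_t}^2$, so
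\[f_t-f_{t+1}\ge\gamma_t\inner{\tilde g_t,g_t}-CR_t\ge\tfrac{\gamma_t}2\big(W_t+\norm{g_t}^2\big)-CR_t.\]
Bounding $f(x_{t+1};y_t)$ by convexity at $z_t$ and concavity at $z_{t+1}$ gives $\gamma_t\norm{g_t}^2\ge f_t-f_{t+1}+\gamma_t\inner{h_t,h_{t+1}}$. We conclude that
\[a_t\ge f_{t+1}+\tfrac{\gamma_t}2W_t-CR_t,\qquad f_t\ge f_{t+1}+\gamma_tW_t-CR_t.\]
Put $u_t=W_t-W_n$, which is nonnegative for $t\le n$. Telescoping gives
\[a_t\ge f_n+\Big(s_n-s_t-\frac{\gamma_t}2\Big)W_n+\sum_{i=t+1}^{n-1}\gamma_iu_i-Cu_{t-1}.\]
Hence, for an absolute constant $C_2$,
\[\sum_{t=T}^{n-1}\gamma_ta_t\ge(s_n-s_T)f_n+\frac{(s_n-s_T)^2}2W_n+\sum_{i=T-1}^{n-1}\gamma_iu_i(s_i-s_T-C_2).\]

In expectation, the coefficient of $\gamma_iu_i$ is $\Pr(T\le i+1)\,\E[s_i-s_T-C_2\mid T\le i+1]$. Under this conditioning, $s_T$ ranges over a grid of spacing $\gamma$ whose right end is at most $s_i+\gamma$. Its distance $d$ from that end has probability proportional to $e^{-c_1d}$. Take $c_1=1/(4C_2+4)$. If the grid has length at least $1/c_1$, then $d$ has mean at least $1/(4c_1)$, and the coefficient is nonnegative. Otherwise $\Pr(T\le i+1)\le Ce^{-c_1\tau}$, and by \eqref{eq:W} all such terms together are negligible.

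Finally, use \eqref{eq:W}, the bound $f_n\ge\Phi(x_n)-\frac12\norm{h_n}^2$, and $\Lambda_0\le\Lambda_0^2/\tau$.
\end{proof}

\subsection{Recurrence inequality and convergence rate}
Let $\xi=\sqrt2-1-10/\tau\in[1/3,1/2]$ and $\Lambda_k=(2+\xi)^k\Lambda_0$. Define $\gB_{k+1}(b)$ to be $\gB_k(b)$ followed by $\gB_k(\xi\Lambda_k)$. Let $k_*$ be the least $k\ge0$ with $\Lambda_k\ge10\omega$. Then $k_*\le\log_2(10\omega)$ and $\Lambda_{k_*}\le30\omega\tau^2$.

\begin{lemma}\label{lem:rec}
There are numbers $\zeta_k\in[0,1/\tau]$, for $k\le k_*$, with the following property. If $\Lambda_k/3\le b\le30\omega\tau^2$ and $\gB_k(b)$ takes $z$ to $z'$, then for every $\hat x$,
\begin{align}
\tfrac12\norm{x-\hat x}^2-\tfrac12\norm{x'-\hat x}^2\ge{}& b\big(\Phi(x)-\Phi(\hat x)\big)+\Lambda_k\big(\Phi(x')-\Phi(\hat x)\big)-\frac{b^2+\sigma^2}2G(z)^2\notag\\
&+\frac{\Lambda_k^2+\sigma^2}2G(z')^2-b^2\Big(\frac4\tau\norm{h(z)}^2+\zeta_kG(z)^2\Big).\label{eq:rec}
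\end{align}
\end{lemma}
\begin{proof}
For $k=0$, sum \eqref{eq:dist} and apply Lemmas~\ref{lem:head} and~\ref{lem:tail}, using $\E s_T^2=b^2+\sigma^2\le\frac43b^2$. This gives \eqref{eq:rec} with $\zeta_0=(\kappa_1\kappa_2\tau)^Ce^{-c\tau}$. We will show that one can take $\zeta_{k+1}=C\zeta_k$. Then $\zeta_k\le1/\tau$ for all $k\le k_*$ once $C_1$ is large.

Let the two halves of $\gB_{k+1}(b)$ take $z$ to $z'$ and $z'$ to $z''$. Write $\Lambda=\Lambda_k$, $w=1+\xi$, $s=\sigma^2/\Lambda^2\le4/\tau^2$, and
\begin{gather*}
A=G(z')^2,\qquad B=G(z'')^2,\qquad H=\norm{h(z')}^2,\qquad E=H/\tau+\zeta_kA,\\
\delta=\frac{\Phi(x')-\Phi(x'')}\Lambda,\qquad d=\frac{\norm{x'-x''}}\Lambda,\qquad R=\frac{\xi^2+s}2A-\frac{1+s}2B+E.
\end{gather*}
The induction hypothesis for the second half, at $\hat x=x'$ and $\hat x=x''$, gives
\begin{equation}\label{eq:two}
\delta-\tfrac12d^2+R\ge0,\qquad -\xi\delta+\tfrac12d^2+R\ge0.
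\end{equation}
By \eqref{eq:sub}, $\delta\le\norm{g(z')}d+H/(2\Lambda)$. Since $\norm{g(z')}^2=A-(1-2/\tau)H$ and $w\ge4/3$, Young's inequality gives
\begin{equation}\label{eq:three}
-w\delta+\tfrac12d^2+\tfrac12w^2A-\tfrac12H\ge0.
\end{equation}
Put
\[\eta=\frac{2-w^2-2s}{(1+s)w}\ge\frac{10}\tau,\qquad\lambda=\frac{1+\eta\xi}{1-\xi},\qquad\text{so that}\quad(1+s)(2\lambda+\eta)=3+\xi.\]
Add the three inequalities in \eqref{eq:two} and \eqref{eq:three} with weights $\lambda+\eta$, $\lambda$ and $\eta$. The result is
\[\delta+\frac{1-\xi}2A-\frac{3+\xi}2B\ge\frac\eta2H-4E\ge E-5\zeta_kA.\]
Multiplying by $w$, we obtain
\[w\delta+\frac{1-\xi^2}2A+\frac B2-E\ge\frac{(2+\xi)^2}2B-8\zeta_kA.\]
Now add the instances of \eqref{eq:rec} for the two halves and use the last inequality, multiplied by $\Lambda^2$. This gives \eqref{eq:rec} at level $k+1$, with $\zeta_k$ in place of $\zeta_{k+1}$ and an extra error $8\zeta_k\Lambda^2A$.

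To bound this error, take $\hat x=x$ in the inequality for the first half. By \eqref{eq:sub} and $\Lambda\le3b$,
\[\tfrac12\Lambda^2A\le\Lambda\big(\Phi(x)-\Phi(x')\big)-\tfrac12\norm{x-x'}^2+Cb^2G(z)^2\le Cb^2G(z)^2.\qedhere\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:gen}]
Let $\Lambda=\Lambda_{k_*}$ and repeat the block $\gB_{k_*}(\Lambda/3)$. Suppose one period takes $z$ to $z'$. Adding \eqref{eq:rec} at $\hat x=x$ and $\hat x=x'$ gives
\[G(z')^2\le\frac2{3\Lambda}\big(\Phi(x)-\Phi(x')\big)+\Big(\frac19+\frac C\tau\Big)G(z)^2.\]
By \eqref{eq:sub}, $\Phi(x)-\min\Phi\le\frac\omega2\norm{g(z)}^2+\frac12\norm{h(z)}^2\le\omega G(z)^2$. As $\Lambda\ge10\omega$, we get $G(z')\le G(z)/2$.

The operator $F$ is $(1/\omega)$-strongly monotone and $2N$-Lipschitz, and the substitution distorts distances by a factor of at most $\sqrt\Gamma$. So $\gO(\log(\Gamma/\eps))$ periods suffice. Since $k_*=\gO(\tau)$, we have $(1+\sqrt2)^{k_*}\le C(2+\xi)^{k_*}\le C\omega$, and hence $2^{k_*}\le C\omega^\vartheta$. A period therefore has $\gO(N\tau^2\omega^\vartheta)$ steps, where $N=\kappa_1\kappa_2/\omega$.
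\end{proof}

\section{Proofs of the lower bounds}\label{app:LB}
\subsection{The price of a long step}
Fix a real schedule of length $K$ that guarantees accuracy $\eps$ on $\gQ$. On $f=\frac{a_1}2x^2+bxy-\frac{a_2}2y^2$, the iterates satisfy $z_K=P(J)z_0$ with $J=\left(\begin{smallmatrix}a_1&b\\-rb&ra_2\end{smallmatrix}\right)$. Whenever $f\in\gQ$, we thus have $|P|\le\eps$ at the eigenvalues of $J$.

We use two families. The first has $b=0$ and $a_i\in[\mu_i,1]$. The second has $a_i=\mu_i$ and $0\le b\le1/2$; it is $1$-smooth because $\mu_i\le1/2$. Its eigenvalues solve $(\lambda-\mu_1)(\nu-\lambda)=rb^2$, so a given $\lambda\in[\mu_1,\nu]$ requires only $b^2\le\lambda\mu_2$. Therefore
\begin{equation}\label{eq:intervals}
|P|\le\eps\quad\text{on}\quad[\mu_1,1]\ \cup\ [\nu,r]\ \cup\ [\mu_1,\min\{\nu,\kappa_2/4\}].
\end{equation}

\begin{lemma}\label{lem:tax}
Every such schedule satisfies $K\ge c\,(\kappa_1\kappa_2/\omega)\,\gM(\omega\mu_1)$.
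\end{lemma}
\begin{proof}
Proposition~\ref{prop:poly}(i) on $[r/2,r]$ gives $\gM(r)\le CK$.

Suppose $N\ge16$, and take $b=1/2$ in the second family. Then $\operatorname{tr}J\le2\nu$ and $\det J\ge r/4=N\nu^2/4$, so an eigenvalue $\lambda$ is nonreal. With $u=\nu|\alpha_t|$,
\[|1-\alpha_t\lambda|^2\ge1-2u+Nu^2/4.\]
The right side is always at least $\max\{3/4,1-2u\}$, and it is at least $1+u$ when $u\ge12/N$. Its logarithm is therefore at least $\log(1+u)-C\min\{u,1/N\}$. Summing over $t$ and using $|P(\lambda)|\le1$, we get
\begin{equation}\label{eq:rot}
\gM(\nu)\le\frac CN\min\{K,\gM(N\nu)\}.
\end{equation}
For $r\le\kappa_2$, this is the claim when $N\ge16$. When $N<16$, use $\gM(\nu)\le\gM(r)\le CK$ instead.

For $r>\kappa_2$, let $\nu'=\min\{\nu,\kappa_2\}\ge1$. We have
\[\gM(1)\le\frac C{\sqrt{\nu'}}\gM(\nu),\qquad \gM(\nu)\le\frac{C\nu'}{\kappa_2}\gM(r/\nu'),\qquad \gM(r/\nu')\le\frac C{\sqrt{\nu'}}\gM(r).\]
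The first is Proposition~\ref{prop:poly}(ii) on $[1,\nu'/4]$, or monotonicity if $\nu'\le4$. The second is \eqref{eq:rot}, or monotonicity if $N<16$. The third is Proposition~\ref{prop:poly}(ii) on $[r/\nu',r]\subset[\nu,r]$. Together they give $\gM(1)\le CK/\kappa_2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:LB}(a)]
By \eqref{eq:intervals} and Proposition~\ref{prop:poly},
\begin{equation}\label{eq:sqrt}
\gM(\omega\mu_1)\ge c\sqrt\omega\,\gM(\mu_1)\ge c\sqrt\omega\log(1/\eps).
\end{equation}
Now apply Lemma~\ref{lem:tax}.
\end{proof}

\subsection{A bound for GD that counts short steps by length}
\begin{lemma}\label{lem:GD}
There is an absolute constant $C_0\ge1$, and for each $a\in(0,\vartheta)$ a constant $c'_a>0$, such that the following holds. Let $0<m\le1$, and let $h_0,\ldots,h_{K-1}\ge0$ satisfy $1+\sum_t\min\{h_t,1\}\le c'_am^{-a}$. Then there are an $m$-strongly convex, $C_0$-smooth function $\psi$ minimized at $0$ and a unit vector $x_0$ for which GD with steps $h_t$ has $\norm{x_K}>1/2$.
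\end{lemma}
\begin{proof}
Take $\lambda$ from Proposition~\ref{prop:check}. Choose $\eta>0$ with $(1+8\eta)(1+\eta)^2\le\lambda$, and let $X=\eta/(40m)$.

\emph{Step 1: a planar trajectory.} Consider any sequence of nonnegative steps with sum $s\le1.1X$. We construct a trajectory of
\begin{equation}\label{eq:plane}
v'=(1-mh)v-h\,v/\norm v-(\eta h,0),\qquad v=(p,q),
\end{equation}
that ends at $(0,2)$. Going backward, put $w=v'+(\eta h,0)$ and $v=(1+h/\norm w)\,w/(1-mh)$. All points have $p\ge0$ and $q\ge2$. Let $v_0=(p_0,q_0)$ be the first one. Since $\prod(1-mh)^{-1}\le1+\eta$,
\[\norm{v_0}\le(1+\eta)\big(2+(1+\eta)s\big).\]
To bound $q_0$, let $A(v)=\norm v+p$. We have $A(w)\ge A(v')+\eta h$ and $A(w)\le2\norm w$. Hence
\[\log\Big(1+\frac h{\norm w}\Big)\le\frac2\eta\log\frac{A(w)}{A(v')}=\frac2\eta\log\frac{A(v)/q}{A(v')/q'}.\]
Summing over the steps gives $q_0\le4(A(v_0)/q_0)^{2/\eta}$. So $q_0\le2\eta^2\norm{v_0}+4\eta^{-4/\eta}$. Consequently, for some $C_\eta\ge2$ depending only on $\eta$,
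\begin{equation}\label{eq:need}
p_0+4q_0/\eta\le\lambda(s+C_\eta).
\end{equation}

\emph{Step 2: checkpoints.} Form a list as in Proposition~\ref{prop:check}. Each step $h_t>2$ supplies an entry $b_j=h_t-2$. Each $c_j$ is $C_\eta$ plus the sum of the other steps at that position, and we add $X$ to the last $c_j$. Then
\[\textstyle\sum_jc_j^a\le X^a+C_\eta\big(1+\sum_t\min\{h_t,1\}\big),\]
so $V\le1.1X$ if $c'_a$ is small.

Take an optimal set and call its steps \emph{checkpoints}. Relabel its entries $b_1,\ldots,b_k$ and its gaps $\bar s_1,\ldots,\bar s_{k+1}$. The actual steps in gap $i$ have sum at most $\bar s_i-C_\eta$. By optimality, each gap is the minimal cost of its own sublist, so $\bar s_i\le1.1X$ by Proposition~\ref{prop:check}. Dropping a checkpoint cannot lower the cost, so $\lambda\bar s_i\bar s_{i+1}/b_i\le\bar s_i+\bar s_{i+1}+b_i$. Treating $b_i\le1.1X$ and $b_i>1.1X$ separately, we get
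\begin{equation}\label{eq:local}
\lambda\bar s_i\bar s_{i+1}/b_i\le3.3X.
\end{equation}

\emph{Step 3: the function.} For $i\le k$, let $(p_i,q_i)$ be the first point of the trajectory of Step~1 for the steps in gap $i$. Set $\ell_0=0$, $D_1=1$, and
\[u_i=\frac{4q_i}\eta,\qquad G_i=\frac{D_i}{p_i+u_i},\qquad \ell_i=G_iq_i,\qquad D_{i+1}=G_i\big(b_i+2m(b_i+2)\big).\]
By \eqref{eq:need}, $q_i\le u_i\le\lambda\bar s_i$ and $G_i\ge D_i/(\lambda\bar s_i)$. With \eqref{eq:local}, this gives $\ell_{i-1}/G_i\le6.6X$. Therefore $mq_i\le1$ and
\[\eta_i:=\eta-m(u_i+\ell_{i-1}/G_i)\in[\eta/2,\eta].\]
Let $H(t)=\int_0^t\min\{s_+,1\}\,ds$ be the one-sided Huber function. For $x=(x^{(0)},\ldots,x^{(k)})$, define
\begin{align*}
\phi_i(p,q)&=H\Big(\sqrt{p_+^2+q_+^2}+\eta_ip+mq_iH(q)-1\Big),\\
\psi(x)&=\frac m2\norm x^2+\sum_{i=1}^kG_i^2\,\phi_i\Big(\frac{x^{(i-1)}-\ell_{i-1}}{G_i}-u_i,\ \frac{\ell_i-x^{(i)}}{G_i}\Big).
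\end{align*}
Each $\phi_i$ is convex and nonnegative. Wherever the argument of the outer $H$ exceeds $-1/2$, the square root exceeds $1/6$. So $\phi_i$ is $C$-smooth. Each coordinate appears in at most two terms of the sum, and hence $\psi$ is $C_0$-smooth.

The $i$th term has two further properties. It vanishes, with its gradient, when $x^{(i-1)}\le\ell_{i-1}$ and $x^{(i)}=0$, because $\eta_iu_i\ge2q_i$. In particular, $0$ minimizes $\psi$. Also, its derivative in $x^{(i)}$ is always nonpositive, and is zero whenever $x^{(i)}\ge\ell_i$.

\emph{Step 4: the iterates.} Start from $(1,0,\ldots,0)$. We claim that at the start of gap $i$, we have $x^{(i-1)}=\ell_{i-1}+D_i$ and all later coordinates are zero. This holds for $i=1$.

Suppose it holds for some $i\le k$. Then the argument $(p,q)$ of $\phi_i$ equals $(p_i,q_i)$. As long as $p\ge0$ and $q\ge2$, the two properties show that later terms are inactive and that earlier terms do not act on $x^{(i-1)}$. In this region $\nabla\phi_i(v)=v/\norm v+(\eta_i,mq_i)$. Including the quadratic term, a GD step therefore acts on $(p,q)$ exactly as \eqref{eq:plane}. So the argument follows the trajectory of Step~1 and reaches $(0,2)$ just before the checkpoint. The checkpoint step has size $b_i+2$ and takes $q$ to $-D_{i+1}/G_i$. This proves the claim for $i+1$.

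At the start of the last gap,
\[x^{(k)}\ge D_{k+1}\ge\prod_{i=1}^k\frac{b_i}{\lambda\bar s_i}=\frac{\bar s_{k+1}}V\ge\frac1{1.1}.\]
Each remaining step $h$ leaves at least a fraction $1-mh$ of this coordinate. Its final value is at least $(1-1.1mX)/1.1>1/2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:LB}(b)]
Consider a nonnegative schedule that guarantees accuracy $\eps\le1/2$ on $\gF$, and hence on $\gQ$. If $\omega<C_0$, part~(a) gives the claim. Otherwise, put $m=C_0/\omega$ and $h_t=\alpha_t\omega\mu_1/C_0$. For every $m$-strongly convex, $C_0$-smooth $\psi$, the function
\[f(x;y)=\frac{\omega\mu_1}{C_0}\psi(x)-\frac{\mu_2}2y^2\]
belongs to $\gF$, since $\omega\mu_1\le1$. From $y_0=0$, simGDA on $f$ is GD on $\psi$ with steps $h_t$. Lemma~\ref{lem:GD} thus forces
\[1+C\gM(\omega\mu_1)\ge1+\textstyle\sum_t\min\{h_t,1\}>c'_a(\omega/C_0)^a.\]
By \eqref{eq:sqrt}, $\gM(\omega\mu_1)\ge c$, so the additive $1$ can be absorbed. Lemma~\ref{lem:tax} now gives $K\ge c_a\kappa_1\kappa_2\,\omega^{a-1}$.
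\end{proof}

\end{document}
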